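\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Null}{Null}

\begin{document}
\title{An Exact Linear Eigenvalue Dual of the Trust Region Subproblem with an Additional Linear Inequality Needs $n+2$ Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trust region subproblem is equivalent to maximizing the smallest eigenvalue of a symmetric matrix over one parameter. For the problem with an additional linear inequality (eTRS), Salahi and Taati obtained a two-parameter eigenvalue dual, which can have a duality gap. We ask how many parameters it takes to close the gap, and prove that in dimension $n\ge2$ the answer is exactly $n+2$. The lower bound holds for matrices of any order that are affine in the objective and the parameters, even if exactness is required only for concave objectives. Thus the known second order cone reformulation of eTRS has the fewest multipliers possible. The same method gives a nearly tight bound for several intersecting inequalities, and shows that the Gram matrix description of sums of squares has the fewest possible variables.
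\end{abstract}

\section{Introduction}
The extended trust region subproblem is
\begin{align}
p^*(A,a):=\min\quad & f_{A,a}(x):=x^TAx-2a^Tx\notag\\
&\|x\|^2\le1,\tag{eTRS}\\
&b^Tx\le c,\notag
\end{align}
where $A$ is a symmetric $n\times n$ matrix, $a,b\in\R^n$ and $n\ge2$. We take $\|b\|=1$ and $|c|<1$. Every instance that satisfies the Slater condition, and whose linear inequality is not redundant, can be scaled to this form. We regard the feasible region as fixed and $(A,a)$ as the data. The problem arises as the step computation of trust region methods under linear constraints \cite{CGT}.

Without the linear inequality one has the classical trust region subproblem (TRS). Rendl and Wolkowicz \cite{RW} reduced it to maximizing a smallest eigenvalue over a single parameter. Salahi and Taati \cite{ST} carried this over to eTRS. For $A$ not positive definite, they wrote its Lagrangian dual as
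\begin{equation}\label{two}
\max_{t\in\R,\ \lambda\ge0}\quad 2\lmin\begin{bmatrix}t&(-a+\frac\lambda2b)^T\\-a+\frac\lambda2b&A\end{bmatrix}-t-\lambda c .
\end{equation}
This is a concave problem in two variables however large $n$ is. Its matrix is affine in $A$, so sparsity is preserved. It is exact under the dimension conditions of \cite{BE,JL,HS}, but not in general. The instances with a gap are characterized in \cite{AZ,ST}, and for them the algorithm of \cite{ST} stops with a lower bound.

Two remedies are known. The first is to leave convex duality and compute the local nonglobal minimizer of TRS \cite{HS}. In this way Salahi, Taati and Wolkowicz \cite{STW} solve eTRS through at most three generalized eigenvalue problems, whose pencils are indefinite and quadratic in $a$. The second is the exact mixed second order cone and semidefinite optimization (SOCO/SDO) reformulation of Sturm and Zhang \cite{SZ}; see also \cite{BA,BY,FSA}. It adds a vector of $n$ multipliers, so the small dimension of (\ref{two}) is lost. It is natural to ask whether this loss can be avoided. Could a third parameter, or any fixed number of them, close the gap if one were allowed a larger matrix?

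The literature on semidefinite representations mostly bounds a different quantity, the order of the matrices; see the survey \cite{FGPST} and the recent paper \cite{LS}. The closest works are those of Fawzi \cite{Fa} and Averkov \cite{Av}. They bound the order of the blocks using zero patterns in the factorization of Gouveia, Parrilo and Thomas \cite{GPT}. Such bounds do not restrict the number of variables when the order is free. A convex set with a nonexposed face needs at least one auxiliary variable \cite{RG}, but we know of no earlier lower bound for eTRS that grows with $n$.

Our contributions are as follows.
\begin{itemize}
\item[(i)] The least number of parameters of an exact linear eigenvalue problem for eTRS is $n+2$ (Theorem \ref{main}). So one linear inequality raises the count from $1$ to $n+2$. The upper bound is a rewriting of \cite{SZ}, and the new part is the matching lower bound.
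\item[(ii)] If $k$ linear constraints intersect on the sphere, a relaxation at least as strong as the SOCO/SDO relaxation needs $k(n+1-k)+2$ parameters (Theorem \ref{count}).
\item[(iii)] Adding up to $n-2$ fixed valid quadratic inequalities to (\ref{two}) leaves a worst-case gap that is bounded below independently of $n$ (Theorem \ref{gap}).
\item[(iv)] The Gram matrix description of sums of squares, which has optimal order by \cite{Av}, also has the optimal number of variables (Corollary \ref{sos}).
\end{itemize}

\noindent{\bf Notation}\\
We write $\succeq$ and $\succ$ for the semidefinite and definite orders, $B\bullet Y=\tr(BY)$ for symmetric matrices, and $B\oplus C$ for a block diagonal matrix. The closure of a set $P$ is $\cl P$. The space of polynomials of degree at most two on $\R^n$ is $\Q_2$, and $H(q)$ is the symmetric matrix of the quadratic part of $q\in\Q_2$. We put $g(x)=1-\|x\|^2$ and $\sigma(x)=c-b^Tx$. A \emph{pencil} is an affine map into the real symmetric matrices of some finite order.

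\section{Parametric Eigenvalue Reformulations without a Gap}
In this section, we define the class of problems under study and exhibit an exact one. An \emph{$r$-parameter linear eigenvalue problem} has the form
\begin{equation}\label{lep}
v(A,a)=\sup_{\theta\in\R^r}\ \{\lmin(D(A,a,\theta)) : G(A,a,\theta)\succeq0\},\tag{LEP}
\end{equation}
where $D$ and $G$ are pencils, jointly affine in $(A,a,\theta)$. Their orders and coefficients may depend in any way on the feasible region, and the supremum need not be attained. Problem (\ref{two}) has this form, since $\alpha\lmin(D)+l=\lmin(\alpha D+lI)$ for $\alpha>0$.

Our lower bounds hold for a wider class. The map $(A,a,\gamma)\mapsto f_{A,a}-\gamma$ is a linear isomorphism onto $\Q_2$. For a pencil $L$ on $\Q_2\times\R^r$, consider
\begin{equation}\label{sdo}
v(A,a)=\sup\ \{\gamma : L(f_{A,a}-\gamma,\theta)\succeq0\text{ for some }\theta\in\R^r\}.\tag{SDO}
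\end{equation}
Taking $L=(D-\gamma I)\oplus G$ recovers (\ref{lep}) with the same $r$.

We recall the following result, in the form given in \cite[Corollary 2.1]{FSA}.

\begin{theorem}[{\cite[Corollary 7]{SZ}}]\label{sz}
A polynomial $q\in\Q_2$ is nonnegative on the feasible region of eTRS if and only if there are $\mu\ge0$ and $(\lambda,s)\in\R\times\R^n$ with $\|s\|\le\lambda$ such that
\[
q(x)-\mu g(x)-\sigma(x)(\lambda+s^Tx)\ge0\qquad\text{for all }x\in\R^n.
\]
\end{theorem}

Define
\[
D(t,\lambda,s)=\begin{bmatrix}t&(-a+\frac\lambda2b-\frac c2s)^T\\[2pt]-a+\frac\lambda2b-\frac c2s&A+\frac12(bs^T+sb^T)\end{bmatrix}.
\]
For $q=f_{A,a}-\gamma$, the inequality in Theorem \ref{sz} says that $D(t,\lambda,s)+\mu I\succeq0$, where $\gamma=-2\mu-t-\lambda c$. Choosing the smallest admissible $\mu\ge0$ gives, for all $(A,a)$,
\begin{equation}\label{exact}
p^*(A,a)=\max_{t\in\R,\ \|s\|\le\lambda}\quad 2\lmin\big(D(t,\lambda,s)\oplus0\big)-t-\lambda c.
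\end{equation}
The constraint $\|s\|\le\lambda$ is equivalent to $\left[\begin{smallmatrix}\lambda&s^T\\s&\lambda I\end{smallmatrix}\right]\succeq0$. Hence (\ref{exact}) is an exact problem (\ref{lep}) with $n+2$ parameters. When $A$ is not positive definite, its restriction to $s=0$ is (\ref{two}). In the next section, we show that no exact problem has fewer parameters.

\section{Exactness and the Number of Parameters}
For a finite-dimensional space $\Q$ of polynomials and a pencil $L$ on $\Q\times\R^r$, define the convex set
\[
P(L)=\{q\in\Q : L(q,\theta)\succeq0\text{ for some }\theta\}.
\]
We will construct a linear map on $\Q\times\R^r$ whose rank and null space are both large. This forces $r$ to be large.

The first lemma is a version of the factorization theorem of \cite{GPT} that keeps track of the number of parameters. It is proved in the Appendix.

\begin{lemma}\label{factor}
Let $X\subset\R^n$ be bounded and let $K=\cl P(L)$. Suppose that $K$ has nonempty interior, that $0\in K$, and that every $q\in K$ is nonnegative on $X$. Then $L$ can be replaced, without increasing $r$, by a pencil with the following properties.
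\begin{itemize}
\item[1.] $P(L)=K$ and $L(0,0)\succeq0$.
\item[2.] There is a bounded family of matrices $(R_x)_{x\in X}$ such that
\begin{equation}\label{fac}
\tr\big(R_x^TL(q,\theta)R_x\big)=q(x)\qquad\text{for all }q,\ \theta\text{ and }x\in X.
\end{equation}
\end{itemize}
\end{lemma}

The second lemma is the main tool. Like the fooling set bounds for linear extended formulations \cite{FKPT}, it rests on a triangular pattern of zeros. Here the pattern is indexed by pairs of nearby points, and compactness makes its diagonal nonzero. Given a space $U$ of polynomials, call a list of points \emph{independent} if the evaluations at these points are linearly independent functionals on $U$.

\begin{lemma}\label{rank}
Let $L$, $K$ and $X$ be as in the conclusion of Lemma \ref{factor}. Let $U$ be a space of polynomials of dimension $\nu\ge2$ such that
\begin{itemize}
\item[(a)] the zeros in $X$ of each nonzero $\ell\in U$ form a nowhere dense subset of $X$;
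\item[(b)] if $\ell\in U$ has a zero in $X$, then some $q\in K$ agrees with $\ell^2$ on $X$.
\end{itemize}
Let $u_1,\dots,u_e\in X$ be independent. Then there is a linear map $\Phi$ on $\Q\times\R^r$ such that
\begin{itemize}
\item[1.] $\Phi(q,\theta)=0$ whenever $L(q,\theta)\succeq0$ and $q(u_1)=\dots=q(u_e)=0$;
\item[2.] $\Rank\Phi\ge\nu+(\nu-1)+\dots+(\nu-e+1)$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $i$ we first choose a sequence $x_i^1,x_i^2,\dots$ in $X$, converging to $u_i$, such that
\begin{equation}\label{gen}
u_1,\dots,u_i\text{ together with any $\nu-i$ or fewer terms of the sequence are independent.}
\end{equation}
Suppose that the terms before $x_i^h$ have been chosen. For each set $T$ of at most $\nu-i-1$ of them, pick a nonzero $\ell_T\in U$ that vanishes on $T$ and at $u_1,\dots,u_i$. There are finitely many such sets. By (a), there is $x_i^h\in X$ within distance $1/h$ of $u_i$ at which no $\ell_T$ vanishes. This choice preserves (\ref{gen}).

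The family $(R_x)$ is bounded, so after passing to a subsequence $R_{x_i^h}$ converges to a matrix $W_i$. By (\ref{fac}),
\begin{equation}\label{lim}
\tr\big(W_i^TL(q,\theta)W_i\big)=q(u_i)\qquad\text{for all }q,\ \theta.
\end{equation}
Define
\[
\Phi(q,\theta)=\big(L(q,\theta)W_1,\dots,L(q,\theta)W_e\big).
\]
We use repeatedly that $G\succeq0$ and $\tr(R^TGR)=0$ imply $GR=0$.

\medskip\noindent 1. This follows at once from (\ref{lim}). In particular $\Phi(0,0)=0$, so the affine map $\Phi$ is linear.

\medskip\noindent 2. Fix $i$. For $j=1,\dots,\nu-i+1$ in turn, we choose a polynomial $\ell_{ij}$, a matrix $G_{ij}$, and then a term $y_{ij}$ of the $i$th sequence. By (\ref{gen}) there is $\ell_{ij}\in U$ with
\[
\ell_{ij}(u_i)=1,\qquad \ell_{ij}=0\ \text{ at }\ u_1,\dots,u_{i-1},\ y_{i1},\dots,y_{i,j-1}.
\]
If $i=j=1$ we also require $\ell_{11}(x_1^1)=0$, which is possible since $\nu\ge2$. Thus $\ell_{ij}$ always has a zero in $X$. By (b) there is $G_{ij}=L(q_{ij},\theta_{ij})\succeq0$ with $q_{ij}=\ell_{ij}^2$ on $X$. From (\ref{fac}) and (\ref{lim}),
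\begin{equation}\label{zeros}
G_{ij}W_{i'}=0\quad(i'<i),\qquad R_{y_{ij'}}^TG_{ij}=0\quad(j'<j).
\end{equation}
Moreover, $\tr(R_{x_i^h}^TG_{ij}W_i)$ tends to $\tr(W_i^TG_{ij}W_i)=1$ as $h\to\infty$. So we can take for $y_{ij}$ a term, later than those already used, with
\begin{equation}\label{nonzero}
\tr\big(R_{y_{ij}}^TG_{ij}W_i\big)\ne0.
\end{equation}

We claim that the vectors $\Phi(q_{ij},\theta_{ij})$ are linearly independent. Suppose that a combination of them with coefficients $\alpha_{ij}$ vanishes, and let $(i,j)$ be the lexicographically first pair with $\alpha_{ij}\ne0$. By the first part of (\ref{zeros}), the $i$th component of the relation is
\[
\sum_{j'\ge j}\alpha_{ij'}G_{ij'}W_i=0.
\]
Multiply on the left by $R_{y_{ij}}^T$ and take the trace. By the second part of (\ref{zeros}), the terms with $j'>j$ vanish. Then (\ref{nonzero}) gives $\alpha_{ij}=0$, a contradiction. Counting the pairs $(i,j)$ completes the proof.
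\end{proof}

It takes no extra work to apply the lemmas with several inequalities
\[
\sigma_j(x):=c_j-b_j^Tx\ge0,\qquad\|b_j\|=1,\quad j=1,\dots,m.
\]
In the next theorem, $p^*$ denotes the optimal value with these constraints and $\|x\|^2\le1$. For $1\le k\le\min\{m,n-1\}$ we use the following intersection condition.
\begin{itemize}
\item[(IC)] The vectors $b_1,\dots,b_k$ are linearly independent, and there are affinely independent unit vectors $u_1,\dots,u_{n+1-k}$ at which $\sigma_j=0$ for $j\le k$ and $\sigma_j>0$ for $j>k$.
\end{itemize}
When $m=k$, this holds whenever the normals are independent and the hyperplanes have a common point in the open unit ball. In particular it holds for eTRS, with $m=k=1$.

Let $\mathcal C_k$ be the cone of polynomials
\[
q_++\mu g+\sum_{j=1}^k\sigma_j\ell_j,
\]
where $q_+\in\Q_2$ is nonnegative on $\R^n$, $\mu\ge0$, and each $\ell_j$ is affine and nonnegative on the unit ball. Put
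\[
d_k^*(A,a)=\sup\{\gamma : f_{A,a}-\gamma\in\mathcal C_k\}.
\]
Clearly $d_k^*\le p^*$. This is the bound given by the second order cone constraints of \cite{SZ,BA} for the first $k$ inequalities. By the computation that led to (\ref{exact}), it is a problem (\ref{lep}) with $k(n+1)+1$ parameters.

\begin{theorem}\label{count}
Assume (IC). Suppose that the value of an $r$-parameter problem (\ref{sdo}) satisfies
\[
d_k^*(A,a)\le v(A,a)\le p^*(A,a)\qquad\text{for all }A\prec0\text{ and all }a.
\]
Then $r\ge k(n+1-k)+2$.
\end{theorem}

\begin{proof}
Let $X^\circ=\{x:\|x\|=1,\ \sigma_j(x)>0\text{ for all }j\}$ and $X=\cl X^\circ$. Let $K=\cl P(L)$, and let $U$ be the space of affine functions.

\medskip\noindent{\bf Step 1. The set $X$.}
The vectors $u_i,b_1,\dots,b_k$ are linearly independent for each $i$. Otherwise $u_i$ would be the unique point of least norm in $\{\sigma_1=\dots=\sigma_k=0\}$, whereas this set contains at least two unit vectors. So there is $z_i$ with $u_i^Tz_i=0$ and $b_j^Tz_i=-1$ for $j\le k$. The curve $x_i(\tau)=(u_i+\tau z_i)/\|u_i+\tau z_i\|$ satisfies
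\begin{equation}\label{curve}
\sigma_j(x_i(\tau))=\tau+O(\tau^2)\quad(j\le k),\qquad 1-u_i^Tx_i(\tau)=O(\tau^2).
\end{equation}
It lies in $X^\circ$ for small $\tau>0$, and hence $u_i\in X$. The set $X^\circ$ is open in the sphere and dense in $X$. Since $n\ge2$, condition (a) of Lemma \ref{rank} holds.

\medskip\noindent{\bf Step 2. The lemmas apply.}
Define
\[
\mathcal T=\{q\in\mathcal C_k : H(q)\prec0\text{ and }q\text{ has a zero in }X\}.
\]
If $f_{A,a}-\gamma\in\mathcal T$, then $d_k^*=p^*=\gamma$ at $(A,a)$, so $v(A,a)=\gamma$. Therefore $\mathcal T\subset K$. Since $\mu g\in\mathcal T$ for all $\mu>0$, we have $g\in K$ and $0\in K$.

If $\ell\in U$ has a zero in $X$, then $\ell^2+\mu g\in\mathcal T$ for large $\mu$. This gives condition (b) of Lemma \ref{rank}. The affine functions that take both signs on a fixed connected open piece of $X^\circ$ have a zero there. They form a nonempty open subset of $U$, so their squares span $\Q_2$. Thus the convex set $K$ contains $0$ and spans $\Q_2$, and so it has nonempty interior.

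Let $q$ be an interior point of $K$. For $0<\tau\le1$, the polynomial $(1-\tau)g+\tau q$ is also interior to $K$, so it belongs to $P(L)$. For small $\tau$ its quadratic part is negative definite, and then $v\le p^*$ shows that it is nonnegative on the feasible region. On $X$ it equals $\tau q$. By continuity, every element of $K$ is nonnegative on $X$.

We may now replace $L$ as in Lemma \ref{factor} and apply Lemma \ref{rank} with $\nu=n+1$ and $e=n+1-k$. The resulting map satisfies
\begin{equation}\label{rk}
\Rank\Phi\ge(n+1)+\dots+(k+1)=\dim\Q_2-\frac{k(k+1)}2 .
\end{equation}

\medskip\noindent{\bf Step 3. The null space of $\Phi$.}
Consider the linear space
\[
\mathcal R=\Big\{\mu g+\sum_{j=1}^k\sigma_j\ell_j : \mu\in\R,\ \ell_j\in U\Big\}.
\]
Extend $\sigma_1,\dots,\sigma_k$ to a basis of $U$. The pairwise products of the basis elements form a basis of $\Q_2$, and $k(n+1)-k(k-1)/2$ of them involve one of $\sigma_1,\dots,\sigma_k$. The polynomial $g$ is not in their span, since it does not vanish identically on an affine subspace of positive dimension. Hence
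\begin{equation}\label{dimR}
\dim\mathcal R=1+k(n+1)-\frac{k(k-1)}2 .
\end{equation}
Let $\mathcal N=\{(q,\theta)\in\Null\Phi : q\in\mathcal R\}$. Every element of $\mathcal R$ vanishes at all the $u_i$. So Item 1 of Lemma \ref{rank} gives
\begin{equation}\label{inN}
q\in\mathcal R,\quad L(q,\theta)\succeq0\quad\Longrightarrow\quad(q,\theta)\in\mathcal N.
\end{equation}
If $j\le k$ and $\ell\in U$ is nonnegative on the ball, then $\mu g+\sigma_j\ell\in\mathcal T$ for large $\mu$. These polynomials and $g$ span $\mathcal R$. By (\ref{inN}), the projection $\mathcal N\to\mathcal R$ is therefore onto.

\medskip\noindent{\bf Step 4. This projection is not injective.}
The argument is a direct form of the fact that a spectrahedron has only exposed faces \cite{RG}. Suppose that the projection is injective. Then $\mathcal N$ is the graph of a linear map $\theta(\cdot)$ on $\mathcal R$, and (\ref{inN}) gives
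\begin{equation}\label{spec}
K\cap\mathcal R=\{q\in\mathcal R : M(q)\succeq0\},\qquad M(q):=L(q,\theta(q)).
\end{equation}
Put $\ell(x)=1-u_1^Tx$ and $q_0=2g+\sigma_1\ell$, so that $H(q_0)\preceq-I$. For $\varepsilon>0$, the affine function
\[
\ell-\varepsilon\sigma_1+\tfrac12\varepsilon^2=1-\varepsilon c_1+\tfrac12\varepsilon^2-(u_1-\varepsilon b_1)^Tx
\]
is nonnegative on the ball, because
\[
\|u_1-\varepsilon b_1\|=\sqrt{1-2\varepsilon c_1+\varepsilon^2}\le1-\varepsilon c_1+\tfrac12\varepsilon^2 .
\]
Consequently the three polynomials
\[
q_0,\qquad q_0+\tfrac12\sigma_1^2,\qquad q_0-\varepsilon\sigma_1^2+\tfrac12\varepsilon^2\sigma_1
\]
belong to $\mathcal T\cap\mathcal R$. Let $M_0=M(q_0)$, and let $E$ and $F$ be the values of the linear part of $M$ at $\sigma_1^2$ and $\sigma_1$. Then
\[
M_0\succeq0,\qquad M_0+\tfrac12E\succeq0,\qquad M_0-\varepsilon E+\tfrac12\varepsilon^2F\succeq0\quad(\varepsilon>0).
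\]
Let $w\in\Null M_0$. The second inequality gives $w^TEw\ge0$, and the third gives $w^TEw\le0$ as $\varepsilon\to0$. Hence $w^T(M_0+\frac12E)w=0$, which implies $Ew=0$. As $E$ vanishes on the null space of $M_0$, we have $M_0-\varepsilon E\succeq0$ for some $\varepsilon>0$.

By (\ref{spec}), $q_0-\varepsilon\sigma_1^2$ lies in $K$, so it is nonnegative on $X$. But by (\ref{curve}) its value at $x_1(\tau)$ is $-\varepsilon\tau^2+O(\tau^3)$. This is a contradiction.

\medskip
Steps 3 and 4 give $\dim\Null\Phi\ge\dim\mathcal R+1$. Together with (\ref{rk}) and (\ref{dimR}),
\[
\dim\Q_2+r=\Rank\Phi+\dim\Null\Phi\ge\dim\Q_2+k(n+1)-k^2+2,
\]
which is the asserted bound.
\end{proof}

For $k\le(n+1)/2$, this lower bound is within a factor of two of the $k(n+1)+1$ parameters used by $d_k^*$. The ratio tends to one when $k/n\to0$. For $k=1$ the two numbers coincide, which gives our main result.

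\begin{theorem}\label{main}
Let $n\ge2$, $\|b\|=1$ and $|c|<1$.
\begin{itemize}
\item[1.] There is a linear eigenvalue problem with $n+2$ parameters whose value equals the optimal value of eTRS for all $(A,a)$.
\item[2.] For every problem (\ref{lep}) or (\ref{sdo}) with at most $n+1$ parameters, whatever the order of its matrices, there is a nonempty open set of data $(A,a)$, with $A\prec0$, on which $v(A,a)\ne p^*(A,a)$.
\end{itemize}
\end{theorem}

\begin{proof}
1. This is (\ref{exact}).

2. Otherwise $v=p^*$ on a dense subset of the open convex set $\Omega=\{(A,a):A\prec0\}$. The extended-valued function $v$ is concave, since $P(L)$ is convex. A concave function that is finite on a dense subset of $\Omega$ is finite and continuous on $\Omega$. As $p^*$ is continuous, $v=p^*$ throughout $\Omega$. Theorem \ref{count} with $m=k=1$ now gives $r\ge n+2$, a contradiction.
\end{proof}

The minimum of several problems (\ref{lep}) with separate parameters is again such a problem, with block diagonal matrices. So splitting the feasible region into fixed pieces cannot bring the total number of parameters below $n+2$. The theorem also has a primal form.

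\begin{corollary}
The least number $M$ for which there are a pencil $C$, fixed symmetric matrices $B_i$ and fixed scalars $\beta_i$ with
\[
p^*(A,a)=\inf\{C(A,a)\bullet Y : B_i\bullet Y=\beta_i\ (i=1,\dots,M),\ Y\succeq0\}\qquad\text{for all }(A,a)
\]
is $n+3$.
\end{corollary}

\begin{proof}
In such a formulation $\beta\ne0$, since otherwise its value would always be $0$ or $-\infty$. Let the columns of $V$ be a basis of the range of a feasible matrix of maximal rank. The substitution $Y=VY'V^T$ gives an equivalent, strictly feasible problem. By strong duality,
\[
p^*(A,a)=\max\Big\{\beta^Ty : V^T\Big(C(A,a)-\sum_iy_iB_i\Big)V\succeq0\Big\}.
\]
Taking $\gamma=\beta^Ty$ as one of the coordinates, we obtain a problem (\ref{sdo}) with $M-1$ parameters. Hence $M\ge n+3$.

Conversely, (\ref{exact}) written in the form (\ref{sdo}) is strictly feasible and has the $n+3$ variables $\gamma,t,\lambda,s$. Its semidefinite dual has the same value and $n+3$ equations.
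\end{proof}

\section{Two Further Results}
\subsection{The gap left by a few valid inequalities}
Theorem \ref{main} cannot bound the size of the error when the order is unrestricted. Indeed, the diagonal matrix of the values of $f_{A,a}$ on a fine grid approximates $p^*$ with no parameters at all. A bound is available for the usual way of strengthening (\ref{two}), which is to dualize further valid quadratic inequalities.

Fix $h_1,\dots,h_r\in\Q_2$ and let $\mathcal V=\operatorname{span}\{1,g,\sigma,\sigma^2,h_1,\dots,h_r\}$. Define
\[
d_{\mathcal V}^*(A,a)=\sup_h\ \inf_{x\in\R^n}\ \big(f_{A,a}(x)-h(x)\big),
\]
where $h$ ranges over all elements of $\mathcal V$ that are nonnegative on the feasible region of eTRS. This bound is at least as strong as the Lagrangian dual.

\begin{theorem}\label{gap}
If $r\le n-2$, there is a unit vector $z$ orthogonal to $b$ such that the data $A=\frac12(bz^T+zb^T)$ and $a=\frac12(b+cz)$ satisfy
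\[
p^*(A,a)-d_{\mathcal V}^*(A,a)\ge\frac5{27}(1+c)(1-c^2).
\]
\end{theorem}

\begin{proof}
Choose a unit vector $z$ orthogonal to $b,H(h_1)b,\dots,H(h_r)b$. Then $z^TH(h)b=0$ for all $h\in\mathcal V$. We have $f_{A,a}(x)+c=\sigma(x)(1-z^Tx)$, so $p^*=-c$.

Put $\rho=\sqrt{1-c^2}$ and $\omega=\rho^2/9$. Let $\xi$ be the random feasible point that equals $-b$ with probability $\omega$, and each of $cb\pm\rho z$ with probability $(1-\omega)/2$. Its covariance matrix is $\alpha^2bb^T+\beta^2zz^T$, where
\[
\alpha=(1+c)\sqrt{\omega(1-\omega)},\qquad\beta=\rho\sqrt{1-\omega}.
\]
Define a linear functional on $\Q_2$ by
\[
\psi(q)=\mathbb E\,q(\xi)-2\alpha\beta\,z^TH(q)b=q(\mathbb E\xi)+(\alpha b-\beta z)^TH(q)(\alpha b-\beta z).
\]
The first expression shows that $\psi(h)\ge0$ for every admissible $h$. The second shows that $\psi(q)\ge0$ if $q$ is nonnegative on $\R^n$. Since $\psi(1)=1$, it follows that $d_{\mathcal V}^*\le\psi(f_{A,a})$. Finally, using $\omega\le1/9$,
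\[
\psi(f_{A,a})+c=(1+c)\omega-\alpha\beta=(1+c)\rho^2\Big(\frac19-\frac{1-\omega}3\Big)\le-\frac5{27}(1+c)\rho^2 .\qedhere
\]
\end{proof}

\subsection{Sums of squares}
Lemma \ref{rank} is not tied to quadratics. Let $n,\delta\ge1$, let $\Q$ be the space of polynomials of degree at most $2\delta$ in $n$ variables, and let $\Sigma\subset\Q$ be the cone of sums of squares. Put $\nu=\binom{n+\delta}{\delta}$. Averkov \cite{Av} proved that every semidefinite description of $\Sigma$ has a block of order at least $\nu$. The following is the corresponding statement for the number of variables.

\begin{corollary}\label{sos}
Let $L$ be a pencil on $\Q\times\R^r$. Suppose that $\cl P(L)$ contains $\Sigma$ and that all its elements are nonnegative on a fixed open ball. Then
\[
r\ge\binom{\nu+1}2-\binom{n+2\delta}{2\delta},
\]
and the Gram matrix description of $\Sigma$ attains equality. In particular, the cone of nonnegative univariate polynomials of degree at most $2\delta$ needs exactly $\delta(\delta-1)/2$ auxiliary variables.
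\end{corollary}

\begin{proof}
The cone $\Sigma$ contains $0$ and spans $\Q$, so Lemma \ref{factor} applies with $X$ the given ball. Let $U$ be the space of polynomials of degree at most $\delta$, and choose $e=\nu$ independent points in $X$. Lemma \ref{rank} gives $\dim\Q+r\ge\Rank\Phi\ge\binom{\nu+1}2$. On the other hand, the Gram matrices of a polynomial form an affine space of dimension $\binom{\nu+1}2-\dim\Q$. The last claim follows because nonnegative univariate polynomials are sums of squares.
\end{proof}

\section{Conclusions}
We have shown that closing the gap of the two-parameter eigenvalue dual of eTRS takes exactly $n$ further parameters, and that larger matrices cannot replace any of them. An exact eigenvalue method with a bounded number of parameters must therefore give up either the affine dependence on the objective or the maximization of a smallest eigenvalue. The method of \cite{STW} gives up both. Our bounds concern formulations and are not lower bounds on running time.

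For $m$ hyperplanes that cut the ball but do not meet each other in it, the exact formulation of Burer and Yang \cite{BY} has $O(mn+m^2)$ multipliers, while Theorem \ref{count} gives only $n+2$. We do not know whether the least number of parameters grows with $m$ in that case.

\section*{Appendix}
The closure of a projected spectrahedron is again a projected spectrahedron \cite{GN}. We need to know that taking the closure costs no parameters. The argument is a form of facial reduction \cite{BW}. A matrix of order zero counts as positive definite.

\begin{proposition}\label{closure}
Let $L$ be a pencil on $\Q\times\R^r$ such that $\cl P(L)$ has nonempty interior. There is a pencil $L'$ with at most $r$ parameters that is positive definite at some point and satisfies $P(L')=\cl P(L)$.
\end{proposition}

\begin{proof}
Let $S=\{(q,\theta):L(q,\theta)\succeq0\}$. The affine hull of $S$ projects onto $\Q$. It can therefore be parametrized affinely and bijectively by $(q,\theta')$, with $\theta'\in\R^{r'}$ and $r'\le r$. After this substitution, $S$ has an interior point $\zeta$.

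For every small $\eta$, the matrices $L(\zeta\pm\eta)$ are positive semidefinite and have mean $L(\zeta)$. So they vanish on $\Null L(\zeta)$, and since $L$ is affine, so do all its values. Restricting $L$ to the orthogonal complement of this null space, we may assume that $L(\zeta)\succ0$. The set
\[
P^\circ(L)=\{q : L(q,\theta)\succ0\text{ for some }\theta\}
\]
is then nonempty and dense in $P(L)$.

Let $\mathcal L$ be the span of the coefficient matrices of $\theta$. Suppose that $\mathcal L$ contains a nonzero $E\succeq0$, and let the columns of $V$ be a basis of $\Null E$. By the Schur complement, $V^TL(q,\theta)V\succ0$ if and only if $L(q,\theta)+\tau E\succ0$ for large $\tau$. Hence $P^\circ(V^TLV)=P^\circ(L)$, and we replace $L$ by $V^TLV$.

This lowers the order, so after finitely many steps $\mathcal L$ meets the positive semidefinite cone only at $0$. The sum of $\mathcal L$ and that cone is then closed. Its preimage under $q\mapsto L(q,0)$ is $P(L)$, which is therefore closed and equal to $\cl P^\circ(L)$. Since $P^\circ(L)$ has not changed, this is the closure of the original set.
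\end{proof}

\begin{proof}[Proof of Lemma \ref{factor}]
By Proposition \ref{closure} we may assume that $P(L)=K$ and that $L(\bar q,\bar\theta)\succ0$ for some $(\bar q,\bar\theta)$. Since $0\in K$, a translation of $\theta$ gives $L(0,0)\succeq0$.

For $x\in X$, the semidefinite problem
\[
\min_{q,\theta}\ \{q(x) : L(q,\theta)\succeq0\}
\]
is strictly feasible and has value $0$. Its dual is therefore solvable with the same value. That is, there is $Z_x\succeq0$ with $Z_x\bullet L(q,\theta)=q(x)$ for all $(q,\theta)$. Put $R_x=Z_x^{1/2}$, so that (\ref{fac}) holds. Finally,
\[
\tr(R_x^TR_x)=\tr Z_x\le\frac{\bar q(x)}{\lmin(L(\bar q,\bar\theta))},
\]
and the right-hand side is bounded on the bounded set $X$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} W. Ai and S. Zhang, Strong duality for the CDT subproblem: a necessary and sufficient condition, SIAM J. Optim., 19(4), 1735--1756, 2009.
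\bibitem{Av} G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom., 3(1), 128--151, 2019.
\bibitem{BE} A. Beck and Y. C. Eldar, Strong duality in nonconvex quadratic optimization with two quadratic constraints, SIAM J. Optim., 17(3), 844--860, 2006.
\bibitem{BW} J. M. Borwein and H. Wolkowicz, Regularizing the abstract convex program, J. Math. Anal. Appl., 83, 495--530, 1981.
\bibitem{BA} S. Burer and K. M. Anstreicher, Second-order-cone constraints for extended trust-region subproblems, SIAM J. Optim., 23(1), 432--451, 2013.
\bibitem{BY} S. Burer and B. Yang, The trust region subproblem with non-intersecting linear constraints, Math. Program., 149, 253--264, 2015.
\bibitem{CGT} A. R. Conn, N. I. M. Gould and P. L. Toint, Trust Region Methods, SIAM, Philadelphia, 2000.
\bibitem{FSA} S. Fallahi, M. Salahi and S. Ansary Karbasy, On SOCP/SDP formulation of the extended trust region subproblem, arXiv:1807.07815, 2018.
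\bibitem{Fa} H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program., 175, 109--118, 2019.
\bibitem{FGPST} H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson and R. R. Thomas, Lifting for simplicity: concise descriptions of convex sets, SIAM Review, 64(4), 866--918, 2022.
\bibitem{FKPT} S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, Combinatorial bounds on nonnegative rank and extended formulations, Discrete Math., 313(1), 67--83, 2013.
\bibitem{GN} J. Gouveia and T. Netzer, Positive polynomials and projections of spectrahedra, SIAM J. Optim., 21(3), 960--976, 2011.
\bibitem{GPT} J. Gouveia, P. A. Parrilo and R. R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res., 38(2), 248--264, 2013.
\bibitem{HS} Y. Hsia and R. L. Sheu, Trust region subproblem with a fixed number of additional linear inequality constraints has polynomial complexity, arXiv:1312.1398, 2013.
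\bibitem{JL} V. Jeyakumar and G. Y. Li, Trust-region problems with linear inequality constraints: exact SDP relaxation, global optimality and robust optimization, Math. Program., 147, 171--206, 2014.
\bibitem{LS} G. Li and K. Shu, Bounds on the semidefinite programming complexity of the Euclidean ball, arXiv:2609.21089, 2026.
\bibitem{RG} M. Ramana and A. J. Goldman, Some geometric results in semidefinite programming, J. Global Optim., 7, 33--50, 1995.
\bibitem{RW} F. Rendl and H. Wolkowicz, A semidefinite framework for trust region subproblems with applications to large scale minimization, Math. Program., 77, 273--299, 1997.
\bibitem{ST} M. Salahi and A. Taati, A fast eigenvalue approach for solving the trust region subproblem with an additional linear inequality, arXiv:1510.08175, 2015.
\bibitem{STW} M. Salahi, A. Taati and H. Wolkowicz, Local nonglobal minima for solving large scale extended trust region subproblems, Comput. Optim. Appl., 66(2), 223--244, 2017.
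\bibitem{SZ} J. F. Sturm and S. Zhang, On cones of nonnegative quadratic functions, Math. Oper. Res., 28(2), 246--267, 2003.
\end{thebibliography}
\end{document}
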